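# Identifying the Joint Law of Dose-Response Curves with Level and Slope Heterogeneity from a Discrete Instrument and an Invertible Proxy

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the joint law of all potential outcomes is identifiable in a trial whose subjects choose their doses of $d$ continuous treatments. Kawakami (2021) gave a condition for a binary treatment and a binary outcome, using the assignment and a proxy of the potential outcomes. We consider smooth models with positive dose densities, in which a subject's latent type is determined by the level and slope of the dose-response curve. Curves may therefore cross. The proxy must be independent of assignment and dose given the type. It must also be invertible, meaning that it provides a square-integrable unbiased estimator of every smooth compactly supported function of the type. The family of curves, the selection mechanism and the error law of the proxy are all unknown.

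For compactly supported types, we prove that one binary instrument identifies the joint law for every $d$, outside a meager set of selection mechanisms in the second arm. We also give explicit rank conditions which, with completeness and tail conditions, yield identification without an exceptional set. For one treatment they involve three arms, or two if the family of curves is known. An example with unbounded types shows that, with one arm, even the average causal effect can be unidentifiable. No monotone first stage, control variable or rank invariance is assumed.

## Introduction

### Practical Background

Compliance in a randomized trial is often a matter of degree. Subjects take part of the prescribed dose, and the amount can depend both on their prognosis and on what they gain from treatment. Efron and Feldman (1991) analyzed a cholesterol trial of this kind. Balke and Pearl (1997) dichotomized the dose and the outcome of the same trial to bound the average effect.

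Many practical questions concern individual curves. One may want the proportion of subjects harmed by a higher dose, or the distribution of the smallest effective dose. These quantities depend on the joint law of the potential outcomes across doses. Even a trial with perfectly enforced doses does not determine that law without further assumptions.

### Problem Description

Let $Z$ be the assigned arm, $X$ the vector of doses taken, $Y$ the outcome, $U$ the latent type and $W$ a proxy of $U$. As in Kawakami (2021), the causal diagram is

$$Z\to X\to Y,\qquad U\to X,\qquad U\to Y,\qquad U\to W .$$

With binary $X$ and $Y$, Kawakami takes $U$ to be the pair of potential outcomes. Each cell $(x,y)$ then contains two types. The two arms mix them in different proportions, and linear algebra on the conditional laws of $W$ separates them.

That argument needs as many arms as there are types in a cell. With continuous doses and crossing curves, a continuum of types passes through each point $(x,y)$, while the trial still has two or three arms. Our problem is whether so few arms can identify the joint law.

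### Theoretical Background

Kawakami's approach has been developed for finitely many types by Kawakami, Shingaki, and Kuroki (2023) and Shingaki and Kuroki (2023). Other routes to the joint law use invariance across trials (Wu and Mao 2025), support restrictions (Koch and Imai 2026), or monotonicity in the latent variable (Kawakami, Kuroki, and Tian 2024).

For continuous treatments, results with discrete instruments restrict selection. Torgovitsky (2015) and D'Haultfœuille and Février (2015) require both stages to be monotone in scalar disturbances. Masten and Torgovitsky (2016) allow random coefficients in the outcome but keep a monotone first stage. Gunsilius (2026) uses a cyclically monotone first stage, and Chernozhukov et al. (2024) use copula invariance. With richer first-stage heterogeneity, control variables and identification can fail (Kasy 2011; Hoderlein, Holzmann, and Meister 2017).

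Proximal methods use a second variable that is complete for $U$ at each fixed treatment value (Miao, Geng, and Tchetgen Tchetgen 2018). Xu and Gretton (2023) identify the average curve from one proxy when the outcome is a deterministic function of $(X,U)$. They require either that $Y$ is complete for $U$ at the given dose, or that $W$ is independent of $X$ given a single potential outcome. Neither need hold when curves cross. Vollmer, Pfister, and Weichwald (2026) assume a known error mechanism. Yao and Yin (2026) combine a binary instrument with two proxies and monotonicity to identify the average effect of a binary treatment.

This paper uses the continuity of the dose to make up for the small number of arms. A rapidly oscillating function of $(X,Y)$ singles out the curves that are tangent to a chosen test curve. Comparing arms then constrains the curvature and the selection probabilities of the corresponding types.

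The observed law is a generalized Radon transform of the law of $U$, a connection familiar from random coefficient regression (Beran, Feuerverger, and Hall 1996). Recovering an unknown weight from conditions on the range of such a transform is an idea from emission tomography (Natterer 1983). Here both the weights and the curves are unknown. We also use two classical tools: nonstationary phase, and the dimension count behind Thom's transversality theorem.

## Preliminaries

Let $I\subset\mathbb R^d$ be open and connected. We observe $Z\in\{0,\dots,L-1\}$, $X\in I$, $Y\in\mathbb R$ and a proxy $W$ with values in any measurable space. "Smooth" means $C^\infty$, and we speak of curves also when $d>1$.

A model is *admissible* if it satisfies the following conditions.

**(A1)** $U$ has an arbitrary law $\mu$ on an open set $\mathcal U\subset\mathbb R^p$, for some finite $p$. The potential outcomes are $Y_x=g(x,U)$ with $g$ smooth, and $Y=Y_X$. Given $U=u$, the pair $(Z,X)$ has a density $\pi_z(x,u)$ that is positive and smooth on $I\times\mathcal U$.

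**(A2)** $W$ is independent of $(X,Z)$ given $U$.

**(A3)** For each $\varphi\in C_c^\infty(\mathcal U)$ there is a function $\beta$ with $E[\beta(W)^2]<\infty$ and $E[\beta(W)\mid U]=\varphi(U)$.

Condition (A1) contains the exclusion restriction. Randomization means that $\int\pi_z(x,u)\,dx$ does not depend on $u$. It is allowed but not needed. For finitely many types, (A3) says that the conditional laws of $W$ are linearly independent, as Kawakami assumes.

Let $S$ be the support of $\mu$ in $\mathcal U$. The next conditions are imposed on the true model only.

**(B1)** We have $p=d+1$, and
$$\Phi(x,u)=\big(x,\ g(x,u),\ \nabla_xg(x,u)\big)$$
is a diffeomorphism from $I\times\mathcal U$ onto an open set $\Omega\subset I\times\mathbb R\times\mathbb R^d$. The set $\Omega_S=\Phi(I\times S)$ is closed in $I\times\mathbb R\times\mathbb R^d$.

**(B2)** For every compact $J\subset I$, the variables $\sup_{x\in J}|\partial_x^\alpha g(x,U)|$ with $|\alpha|\ge1$, and $\sup_{x\in J}|\partial_x^\alpha\pi_z(x,U)|$ with $|\alpha|\ge0$, have finite moments of all orders.

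Thus the level and slope at any dose determine the type. Examples are the random coefficient model $A+B^Tx$ and, for $x>0$ and $A,B>0$, the curves $Ax^B$ and $Ax/(B+x)$. When $S$ is compact, (B2) and the closedness in (B1) are automatic.

For bounded measurable $q$, write
$$r_q(u)=E[q(X,Y,Z)\mid U=u]=\sum_z\int_I q(x,g(x,u),z)\,\pi_z(x,u)\,dx .$$
We will sometimes use the following completeness condition.

**(C)** If a finite signed measure $\nu$ on $S$ satisfies $\int r_q\,d\nu=0$ for all such $q$, then $\nu=0$.

A *rival* is any admissible model with the same law of $(X,Y,Z,W)$ as the true model. Its latent dimension, curves, selection mechanism and proxy mechanism may all differ from the true ones. Primes denote its components.

The *types are identifiable* if, for every rival and $\mu'$-almost every $u'$, there is $u\in S$ with
$$g'(\cdot,u')=g(\cdot,u)\quad\text{and}\quad \pi'_z(\cdot,u')=\pi_z(\cdot,u)\ \text{ for all } z .$$
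The *joint law is identifiable* if every rival gives the true law of $\big((Y_x)_{x\in I},X,Z,W\big)$.

## Main Result

### Identification

Through $\Phi$, regard $\pi_z$ as a function of dose, level and slope, $(x,y,v)\in\Omega$. Let $\Pi$ be the matrix whose row $z$ is
$$\Big(\pi_z,\ \ \big(\partial_{v_j}\pi_z\big)_{j},\ \ \big(\partial_{v_j}\partial_{v_l}\pi_z\big)_{j\le l}\Big).$$

**Theorem 1.** *Let the true model be admissible and satisfy (B1) and (B2).*

*(i) If $\Pi$ has full column rank at every point of $\Omega_S$, then the types are identifiable. If (C) also holds, the joint law is identifiable.*

*(ii) If the first $d+1$ columns of $\Pi$ are linearly independent at every point of $\Omega_S$, the same conclusions hold among rivals whose curves belong almost surely to $\{g(\cdot,u):u\in\mathcal U\}$.*

For one treatment and three arms, the condition in (i) says that a $3\times3$ determinant is nonzero. For one treatment and two arms, the condition in (ii) is $\partial_v(\pi_1/\pi_0)\ne0$. In words, subjects with the same dose and outcome but different marginal benefits respond differently to assignment.

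The number of arms in Theorem 1 grows with $d$. Our main theorem shows that two arms generically suffice for every $d$, with the family of curves unknown.

Fix a two-arm model. Let $\mathcal F$ be the Fréchet space of smooth functions $\eta$ on $I\times\mathcal U$ for which the seminorms $\sup|\eta/\pi_1|$ and $\sup|\partial^\alpha\eta|$ are all finite and $\int_I\eta(x,u)\,dx=0$ for every $u$. Put
$$\mathcal P=\{\eta\in\mathcal F:\ \sup|\eta/\pi_1|<1\}.$$
For $\eta\in\mathcal P$, let $M_\eta$ be the model with $\pi_1$ replaced by $\pi_1+\eta$. This change preserves (A1)–(A3), (B1), (B2) and randomization. A subset of $\mathcal P$ is *meager* if it is a countable union of nowhere dense sets. By Baire's theorem, its complement is dense.

**Theorem 2.** *Let $d\ge1$ and $L=2$, and fix an admissible model satisfying (B1) and (B2). There is a meager set $\mathcal N\subset\mathcal P$, depending only on $g$, $\pi_0$ and $\pi_1$, such that the following hold for every $\eta\in\mathcal P\setminus\mathcal N$.*

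*(i) The types of $M_\eta$ are identifiable.*

*(ii) If $S$ is compact, or if $M_\eta$ satisfies (C), the joint law of $M_\eta$ is identifiable.*

Only the second arm is required to be generic. The curves, the first arm and the law of $(U,W)$ are arbitrary within the assumptions.

Both proofs are in the Appendix. They construct statistics whose conditional mean given $U$ is smaller than any prescribed power of their oscillation frequency. By (A3), these statistics must also have small conditional mean in every rival. Writing $\rho_z=\pi_z/\pi_0$, this forces a rival curve $\gamma$ with first-arm density $h$ to satisfy
$$(\nabla_x\log\pi_0-\nabla\log h)\cdot\nabla_v\rho_z+\tfrac12\operatorname{tr}\big\{(\nabla_x^2g-\nabla^2\gamma)\,\nabla_v^2\rho_z\big\}=0. \tag{1}$$
Here the true quantities are evaluated at the type tangent to $\gamma$ at $x$, and their $x$-derivatives hold that type fixed.

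Theorem 1 solves (1) by varying $z$. Theorem 2 uses the next two equations of the same expansion. Together with (1), they overdetermine the two functions $\gamma$ and $h$.

The instrument cannot in general be dropped. Consider the following randomized trial, in which subjects select on their own gain. Let $I=(0,1)$, $U=(A,B)$, $Y_x=A+Bx$, and
$$\pi_z(x,a,b)=\frac{e^{(b+z)x}}{L\,\omega(b+z)},\qquad \omega(b)=\int_0^1e^{bx}dx. \tag{2}$$
Let $U$ have density $f_0\propto\operatorname{sech}(a/4)\operatorname{sech}(b/4)$. Let $W$ be $U$ plus independent noise, whose two components are independent with density $\ell(t)=e^{-|t|/4}/8$.

**Proposition 1.** *This model satisfies (A1)–(A3), (B1), (B2) and (C) for every $L$.*

*(i) For $L=3$, the joint law is identifiable.*

*(ii) For $L=2$, it is identifiable among rivals with linear curves. For $\eta$ outside a meager set, the joint law of $M_\eta$ is identifiable among all rivals.*

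*(iii) For $L=1$, there is a rival with linear curves and a different average causal effect $E[B]$.*

### Some Remarks

First, (A3) does not require the error mechanism to be known. It holds if $W=m(U)+\epsilon$, where $m$ is a diffeomorphism and $\epsilon$ is independent of $U$ with independent Laplace components of scales $\sigma_j$. Indeed, one can take
$$\beta=\prod_j(1-\sigma_j^2\partial_j^2)(\varphi\circ m^{-1}).$$
It also holds if $W$ equals $U$ with a fixed probability above $1/2$ and is otherwise drawn from any kernel depending on $U$, since a Neumann series then gives $\beta$. It excludes additive Gaussian error when $U$ has a positive density.

Second, (B1) is a substantive restriction. All variation in the outcome at a given dose must come from $U$, and the true $U$ has at most $d+1$ degrees of freedom. Rivals are not so restricted. The theorems thus exclude every admissible explanation with more complex heterogeneity.

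Third, as in Kawakami (2021), self-selection supplies the information. If $(X,Z)$ is independent of $U$, then $\nabla_v\rho_z=0$ and (1) says nothing.

Finally, (C) uses all doses together, so it is weaker than completeness at a fixed dose. It states that a generalized Radon transform with given curves and weights is injective. Injectivity can fail for smooth weights (Boman 1993), and it is known in analytic and generic settings (Boman and Quinto 1987; Frigyik, Stefanov, and Uhlmann 2008). Generic completeness also appears in Andrews (2017). We prove directly the cases that we use.

## Discussion

Under level and slope heterogeneity, an invertible proxy and a generic two-arm trial identify the law of the entire dose-response curve when the types are compactly supported. This determines average and quantile effects, probabilities of benefit and harm between any two doses, and their versions conditional on the dose taken.

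Several questions remain. We do not describe the exceptional set in Theorem 2 explicitly. We do not know whether (A3) can be weakened to ordinary completeness, or what is identifiable when the true type has more than $d+1$ dimensions. Proposition 1(iii) concerns one model and does not assert that every one-arm model is unidentifiable. Estimation and doses with atoms are not treated.

## Appendix: Proof of Theorem 1

Fix a rival, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. Test functions may be complex valued. Lemmas 1–3 use no rank condition.

### Transfer to the rival

**Lemma 1.** *For $\mu'$-almost every $u'$ there is an integer $n\ge4$ with the following property. Let $q_\lambda$, $\lambda\ge1$, be smooth in $(x,y)$ and vanish for $x$ outside a fixed compact subset of $I$. Suppose that $\sup|q_\lambda|=O(1)$, $\sup|\partial_yq_\lambda|=O(\lambda)$ and $\|r_{q_\lambda}\|=O(\lambda^{-n})$. Then $r'_{q_\lambda}(u')=O(\lambda^{-4})$.*

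*Proof.* Let $\varphi\in C_c^\infty(\mathcal U')$, and let $\beta$ be given by (A3) for the rival. Condition (A2) in both models gives
$$E'[\varphi(U')r'_q(U')]=E[\beta(W)q(X,Y,Z)]=E[\beta(W)r_q(U)].$$
Let $K\subset\mathcal U'$ be a closed ball. By the Cauchy–Schwarz inequality, the functionals $\varphi\mapsto E'[\varphi r'_q]$ with $\|r_q\|\le1$ are pointwise bounded on the Fréchet space of smooth functions supported in $K$. The Banach–Steinhaus theorem gives constants $C$ and $R$ such that
$$|E'[\varphi r'_q]|\le C\,\|\varphi\|_{C^R}\,\|r_q\| \tag{3}$$
for all these $\varphi$ and all bounded $q$.

In a bounded region of $\mathbb R^{p'}$, the dyadic cubes of side $2^{-m}$ with $\mu'$-mass below $2^{-m(p'+1)}$ have total mass $O(2^{-m})$. By the Borel–Cantelli lemma, almost every $u'$ has a constant $c>0$ with $\mu'(B(u',\varepsilon))\ge c\,\varepsilon^{p'+1}$ for all small $\varepsilon$.

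Fix such a point and center $K$ at it. Choose $\varphi\ge0$ equal to one on $B(u',\varepsilon)$, supported in $B(u',2\varepsilon)$, with $\|\varphi\|_{C^R}=O(\varepsilon^{-R})$. The function $r'_{q_\lambda}$ has Lipschitz constant $O(\lambda)$ on $K$. Dividing (3) by $E'[\varphi]$ therefore gives
$$|r'_{q_\lambda}(u')|\le C'\big(\lambda\varepsilon+\varepsilon^{-R-p'-1}\|r_{q_\lambda}\|\big).$$
Take $\varepsilon=\lambda^{-5}$ and $n=5(R+p'+1)+4$. ∎

### Oscillating statistics

Fix a smooth function $\gamma$ on $I$ and put $\xi(x)=(x,\gamma(x),\nabla\gamma(x))$. We use the coordinates
$$s=y-\gamma(x),\qquad t=v-\nabla\gamma(x),$$
in which $\xi(x)=(x,0,0)$. For an amplitude $a(x,s,t)$, define
$$T_z[a](u)=\int_I a(x,s,t)\,e^{i\lambda s}\,\pi_z(x,u)\,dx,\qquad s=g(x,u)-\gamma(x),\quad t=\nabla_xs .$$
If $a$ does not depend on $t$, then $T_z[a]=r_q$ for the statistic
$$q=1\{Z=z\}\,a(X,Y-\gamma(X))\,e^{i\lambda(Y-\gamma(X))}.$$

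Call a term *negligible* if its norm is $O(\lambda^{-n})$ for every $n$. We use the following fact.

> Suppose that $a$ and all its derivatives are bounded, that $a$ vanishes for $x$ outside a compact subset of $I$, and that $a$ vanishes for $|t|\le\varepsilon$, where $\varepsilon>0$. Then $T_z[a]$ is negligible.

To see this, integrate by parts $n$ times using $e^{i\lambda s}=(i\lambda|t|^2)^{-1}\,t\cdot\nabla_xe^{i\lambda s}$. The result is at most $\lambda^{-n}$ times a polynomial in the suprema of (B2), and this polynomial is square integrable.

Regard $\kappa=\nabla_x\log\pi_0$ and $\Delta=\nabla_x^2g-\nabla^2\gamma$ as functions on $\Omega$, with the derivatives taken at fixed $u$. In our coordinates, differentiation in $x_j$ at fixed $u$ is
$$D_j=\partial_{x_j}+t_j\partial_s+\sum_l\Delta_{jl}\,\partial_{t_l}.$$

Suppose $\xi(x_0)\in\Omega$. Choose a neighborhood $Q$ of $(x_0,0)$ and $\varepsilon>0$ with $Q\times\{|t|<3\varepsilon\}\subset\Omega$. For smooth $a$ on this set, put
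$$a^0(x,s)=a(x,s,0),\qquad a_j=\int_0^1(\partial_{t_j}a)(x,s,\theta t)\,d\theta,\qquad Na=\sum_j(D_j+\kappa_j)a_j .$$
Then $a=a^0+\sum_jt_ja_j$. Let $\chi(t)$ be smooth, equal to one for $|t|\le\varepsilon$ and zero for $|t|\ge2\varepsilon$.

Assume that $a$ vanishes for $(x,s)$ outside a compact subset of $Q$. The same is then true of $Na$. One integration by parts gives
$$T_0[t_j\chi a_j]=\frac i\lambda\,T_0[(D_j+\kappa_j)(\chi a_j)].$$
The amplitudes $(D_j\chi)a_j$ and $(1-\chi)a^0$ give negligible terms. Hence, up to a negligible term,
$$T_0[\chi a]=T_0[a^0]+\frac i\lambda\,T_0[\chi Na].$$

For $c\in C_c^\infty(Q)$, the difference $T_z[c]-T_0[\chi c\rho_z]=T_z[(1-\chi)c]$ is also negligible. Iterating, and using $|T_0[\chi N^na]|\le\sup|\chi N^na|$, we obtain
$$\Big\|T_z[c]-\sum_{k<n}(i/\lambda)^k\,T_0\big[(N^k(c\rho_z))^0\big]\Big\|=O(\lambda^{-n}). \tag{4}$$
None of the amplitudes in (4) depends on $t$. So the function inside the norm is $r_{q_\lambda}$ for statistics $q_\lambda$ of the kind required in Lemma 1.

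### Equations for a rival type

Let $h(x)$ be smooth and positive, and let $\rho$ be smooth near $\xi(x_0)$. For $c=c(x)$, the expression $N^k(c\rho)(x,0,0)$ is a linear differential operator applied to $c$. Integration by parts therefore defines a function $E_k\rho$ near $x_0$ through
$$\int h(x)\,N^k(c\rho)(x,0,0)\,dx=\int c(x)\,E_k\rho(x)\,dx \tag{5}$$
for all smooth $c$ supported near $x_0$. The operator $E_k$ depends on $\gamma$, $h$, $g$ and $\pi_0$, and it satisfies
$$E_k(b\rho)=b\,E_k\rho\qquad\text{for smooth } b=b(x). \tag{6}$$

For $a=c\rho$ we have, at $t=0$, $a_j=c\,\partial_{t_j}\rho$ and $\partial_{t_l}a_j=\tfrac12c\,\partial_{t_j}\partial_{t_l}\rho$. Substituting into (5) gives
$$E_1\rho=h\Big(\delta\cdot\nabla_v\rho+\tfrac12\operatorname{tr}(\Delta\,\nabla_v^2\rho)\Big),\qquad \delta=\kappa-\nabla\log h, \tag{7}$$
where functions on $\Omega$ are evaluated at $\xi(x)$.

**Lemma 2.** *For $\mu'$-almost every $u'$, the functions $\gamma=g'(\cdot,u')$, $h_z=\pi'_z(\cdot,u')$ and $h=h_0$ satisfy, for all $x\in I$ and all $z$,*
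$$\xi(x)\in\Omega_S,\qquad h_z(x)=\rho_z(\xi(x))\,h(x),\qquad E_1\rho_z=E_2\rho_z=E_3\rho_z=0 .$$

*Proof.* Take $u'$ and $n$ as in Lemma 1. Suppose $\xi(x_0)\notin\Omega_S$. Since $\Omega_S$ is closed, we can choose $Q$ and $\varepsilon$ so that $Q\times\{|t|\le2\varepsilon\}$ misses it. For $c\in C_c^\infty(Q)$ we then have $T_0[c]=T_0[(1-\chi)c]$ on $S$, so $T_0[c]$ is negligible.

For the rival type $u'$ we have $s=0$, so the corresponding conditional mean is $\int c(x,0)h(x)\,dx$. This does not depend on $\lambda$, and Lemma 1 shows that it is zero for all $c$. That contradicts $h>0$.

Now apply Lemma 1 to (4), with $c(x,s)=c(x)$ near $s=0$. It gives
$$\int c\,h_z\,dx-\sum_{k<n}(i/\lambda)^k\int h\,N^k(c\rho_z)(x,0,0)\,dx=O(\lambda^{-4}).$$
The left side is a polynomial in $1/\lambda$, so its first four coefficients vanish. Since $c$ and $x_0$ are arbitrary, (5) gives the result. ∎

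**Lemma 3.** *In Lemma 2, if $\Delta(\xi(x))=0$ on $I$, then $\gamma=g(\cdot,u)$ for some $u\in S$. If also $\delta=0$ on $I$, then $h_z=\pi_z(\cdot,u)$ for all $z$. Moreover, identifiability of the types and (C) imply identifiability of the joint law.*

*Proof.* Define the smooth map $u(x)\in S$ by $\Phi(x,u(x))=\xi(x)$. Differentiation gives
$$\partial_ug\,\frac{du}{dx}=0,\qquad \partial_u\nabla_xg\,\frac{du}{dx}=-\Delta=0 .$$
By (B1), $du/dx=0$. Since $I$ is connected, $u(x)$ is a constant $u$.

If $\delta=0$, then $h=C\pi_0(\cdot,u)$ for a constant $C$. Lemma 2 gives $h_z=C\pi_z(\cdot,u)$ for all $z$. Both families have total mass one, so $C=1$.

For the last claim, let $\tilde U\in S$ be the true type matching $U'$. It is measurable, because it is obtained by applying $\Phi^{-1}$ at a fixed dose. For every measurable set $G$ of proxy values and every bounded $q$,
$$E'[1\{W\in G\}\,r_q(\tilde U)]=E[1\{W\in G\}\,q(X,Y,Z)]=E[1\{W\in G\}\,r_q(U)].$$
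By (C), $(\tilde U,W)$ and $(U,W)$ have the same law. In the rival, $Y_x=g(x,\tilde U)$, and $(Z,X)$ has density $\pi_z(x,\tilde U)$ given $(\tilde U,W)$. The joint laws therefore agree. ∎

### Completion of the proof

By Leibniz's rule, replacing $\pi_z$ by $\rho_z$ in $\Pi$ multiplies $\Pi$ on the right by an invertible triangular matrix. Both rank conditions are thus unchanged.

Under (i), Lemma 2 and (7) force $\delta=0$ and $\Delta=0$ along $\xi$, since $\Delta$ is symmetric. Under (ii), $\gamma$ belongs to the true family, so $\Delta=0$ along $\xi$, and (7) forces $\delta=0$. Lemma 3 finishes both cases. ∎

## Appendix: Proof of Theorem 2

Write $\rho^\eta=(\pi_1+\eta)/\pi_0$. The operators $E_k$ do not depend on $\eta$. The *jet* of order $n$ of a function at a point is the list of its derivatives up to that order.

**Lemma 4.** *Let $\Theta$ be an open subset of a Euclidean space of dimension less than $m$. For $\theta\in\Theta$, let $\Lambda_\theta$ be a linear map from the jets of a fixed order at a point $\xi_\theta\in\Omega$ onto $\mathbb R^m$. Suppose that $\xi_\theta$ and $\Lambda_\theta$ are smooth in $\theta$. Then the set of $\eta\in\mathcal P$ such that $\Lambda_\theta\rho^\eta=0$ for some $\theta$ is meager.*

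*Proof.* Every jet at a point $(x_0,u_0)$ is the jet of $\eta/\pi_0$ for some compactly supported $\eta\in\mathcal F$. To construct it, start from a compactly supported $\eta_0$ for which $\eta_0/\pi_0$ has that jet. Subtract $\zeta(x)\int\eta_0(x',u)\,dx'$, where $\zeta\in C_c^\infty(I)$ has integral one and vanishes near $x_0$.

Each point of $\Theta$ therefore has a neighborhood $\Theta_0$ and functions $\eta_1,\dots,\eta_m\in\mathcal F$ such that the vectors $\Lambda_\theta(\eta_j/\pi_0)$ form a basis for all $\theta\in\Theta_0$. For fixed $\eta$, the equation
$$\Lambda_\theta\,\rho^{\eta+\sum_j\tau_j\eta_j}=0$$
determines $\tau\in\mathbb R^m$ as a smooth function of $\theta\in\Theta_0$. Its image has measure zero, since $\dim\Theta<m$. Hence arbitrarily small $\tau$ avoid it.

For compact $\Theta_1\subset\Theta_0$, the set of $\eta$ having a solution in $\Theta_1$ is closed, and we have just shown that its interior is empty. Countably many such sets $\Theta_1$ cover $\Theta$. ∎

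### Two properties of the equations

At $t=0$, each derivative of $Na$ is a finite linear combination of derivatives of $a$, with coefficients polynomial in derivatives of $\Delta$ and $\kappa$. Consequently there is an integer $R\ge2$ with the following property. For $k\le3$ and $|\alpha|\le n$, the quantity $\partial^\alpha E_k\rho(x_0)$ is linear in the jet of order $n+R$ of $\rho$ at $\xi(x_0)$. Its coefficients are smooth functions of $x_0$ and of the jets of order $n+R$ of $\gamma$ and $h$ at $x_0$.

Next, suppose there are functions $\rho^{(1)},\dots,\rho^{(K)}$ for which the matrix $\big(E_k\rho^{(l)}(x_0)\big)_{k,l\le K}$ is invertible. By (6), the choice $\rho=\sum_lb_l(x)\rho^{(l)}$ can make $(E_1\rho,\dots,E_K\rho)$ any smooth vector function near $x_0$. Thus the map
$$\rho\mapsto\big(\partial^\alpha E_k\rho(x_0)\big)_{k\le K,\ |\alpha|\le n} \tag{8}$$
is onto $\mathbb R^{Km_n}$, where $m_n=\binom{n+d}{d}$.

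Since $m_n\to\infty$ and $m_{n+R}/m_n\to1$, we can fix $n$ with
$$d+2m_{n+R}<3m_n,\qquad 2d+1+m_{n+R}<2m_n,\qquad 3d+2<m_n . \tag{9}$$

### Proof of (i)

Suppose that $(\gamma,h)$ satisfies the conclusions of Lemma 2 for $M_\eta$, and that $\Delta$ and $\delta$ do not both vanish identically along $\xi$. We show that $\eta$ lies in one of three meager sets.

**Case 1: $\Delta(\xi(x_0))\ne0$ for some $x_0$.** Choose $e\in\mathbb R^d$ with $e^T\Delta e\neq0$ at that point. If $a=b(x,s)(e\cdot t)^m+O(|t|^{m+1})$ with $m\ge2$, the definition of $N$ gives
$$Na=(m-1)\,\big(e^T\Delta(x,s,0)e\big)\,b\,(e\cdot t)^{m-2}+O(|t|^{m-1}).$$
For $\rho^{(l)}=(e\cdot t)^{2l}$, it follows that
$$E_k\rho^{(l)}=0\quad(k<l),\qquad E_l\rho^{(l)}=(2l-1)!!\,(e^T\Delta e)^l\,h .$$
So (8) is onto for $K=3$.

Let $\Theta$ consist of $x_0$ and the jets of order $n+R$ of $\gamma$ and $h$, subject to $\xi(x_0)\in\Omega$, $h(x_0)>0$ and $\Delta(\xi(x_0))\neq0$. Its dimension is $d+2m_{n+R}$. The map (8) annihilates $\rho^\eta$. By (9) and Lemma 4, $\eta$ lies in a meager set.

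If Case 1 does not occur, Lemma 3 gives $\gamma=g(\cdot,u)$, and $\delta\neq0$ on a nonempty open set $O\subset I$. For $c=c(x)$, direct calculation gives
$$N(c\,t_jt_l)=\tfrac12(t_l\,\partial_jc+t_j\,\partial_lc)+c\,\big\{\Delta_{jl}+\tfrac12(\kappa_jt_l+\kappa_lt_j)\big\}.$$
Thus $N^2(c\,t_jt_l)$ equals $\partial_j\partial_lc$ plus terms with at most one derivative of $c$. By (5),
$$H_{jl}:=E_2(t_jt_l)=\partial_j\partial_lh+\sum_mB_{jlm}(x,u)\,\partial_mh+B_{jl}(x,u)\,h, \tag{10}$$
where the coefficients are smooth and depend only on $g$ and $\pi_0$. Also, (7) gives $E_1(t_m)=h\delta_m$ and $E_1(t_jt_l)=0$.

**Case 2: $H_{jl}(x_0)\neq0$ for some $x_0\in O$ and some $j,l$.** Choose $m$ with $\delta_m(x_0)\ne0$. The functions $t_m$ and $t_jt_l$ show that (8) is onto for $K=2$.

Let $\Theta$ consist of $(x_0,u)\in I\times\mathcal U$ and the jet of order $n+R$ of $h$, subject to $h>0$, $\delta\ne0$ and $H\neq0$ at $x_0$. Its dimension is $2d+1+m_{n+R}$. Again (9) and Lemma 4 apply.

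**Case 3: $H=0$ on $O$.** Differentiate (10) repeatedly and substitute for second derivatives, in a fixed order. This expresses the jet of order $n+R$ of $h$ at $x_0\in O$ as a smooth function of $(x_0,u,h(x_0),\nabla h(x_0))$.

Let $\Theta$ consist of these $3d+2$ variables, subject to $h>0$ and $\delta\neq0$ at $x_0$. A function $t_m$ with $\delta_m(x_0)\neq0$ shows that (8) is onto for $K=1$. Once more (9) and Lemma 4 apply.

Outside these three meager sets, almost every type of every rival has $\Delta=0$ and $\delta=0$. Lemma 3 proves (i).

### Proof of (ii)

By Lemma 3, it suffices to show that, outside a further meager set, (C) holds whenever $S$ is compact.

Fix $x_0\in I$. Let $K\subset\mathcal U$ be compact, let $P$ be a monomial in $u$, and let $m\ge1$. Consider the set of $\eta\in\mathcal P$ for which some finite linear combination of the functions $\partial_x^\alpha(\pi_1+\eta)(x_0,\cdot)$ has uniform distance less than $1/m$ from $P$ on $K$. This set is open.

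It is also dense. Given $\eta$ and an integer $k\ge1$, choose $\psi\in C_c^\infty(\mathbb R^d)$ with $\int\psi=0$ and $\partial_1^k\psi(0)=1$. Choose $\zeta\in C_c^\infty(\mathcal U)$ equal to $P-\partial_{x_1}^k(\pi_1+\eta)(x_0,\cdot)$ on $K$. Then
$$\eta_\varepsilon=\eta+\varepsilon^k\,\psi\big((x-x_0)/\varepsilon\big)\,\zeta(u)$$
satisfies $\partial_{x_1}^k(\pi_1+\eta_\varepsilon)(x_0,\cdot)=P$ on $K$. As $\varepsilon\to0$, it converges to $\eta$ in the weighted seminorm and in all derivatives of order less than $k$. Since $k$ is arbitrary, density follows.

Intersect these open dense sets over all $P$ and $m$ and over a compact exhaustion of $\mathcal U$. The complement is meager. Take $\eta$ in the intersection, and let $\nu$ be as in (C) with compact support. Statistics of the form $1\{Z=1\}c(X)$ give
$$\int(\pi_1+\eta)(x,u)\,\nu(du)=0\qquad\text{for all } x\in I .$$
Differentiating at $x_0$ shows that $\nu$ annihilates every monomial. By the Weierstrass approximation theorem, $\nu=0$. ∎

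## Appendix: Proof of Proposition 1

Conditions (A1) and (A2) hold by construction, and (A3) holds by the first remark. The map $\Phi(x,a,b)=(x,a+bx,b)$ is a diffeomorphism onto $I\times\mathbb R^2$, which gives (B1). The bound $|\partial_x^k\pi_z|\le C_k(1+|b|)^{k+1}$ and the exponential tails of $B$ give (B2).

Condition (C) follows from arm $0$ alone. If $\nu$ is as in (C), then for each real $\lambda$ the function
$$\zeta\mapsto\int e^{\zeta b+i\lambda a}\,\omega(b)^{-1}\,\nu(da,db)$$
is holomorphic for $0<\operatorname{Re}\zeta<1$. It vanishes at $\zeta=(1+i\lambda)x$ for all $x\in(0,1)$, and hence identically. Taking $\operatorname{Re}\zeta=1/2$ shows that the finite measure $e^{b/2}\omega(b)^{-1}\nu$ has zero Fourier transform. Thus $\nu=0$.

**Parts (i) and (ii).** Fix $x$. Up to positive factors depending on $v$ alone or on $z$ alone, $\pi_z$ equals
$$\frac{v+z}{\sinh((v+z)/2)}=\frac12\int_{\mathbb R}\operatorname{sech}\frac{v-\theta}2\,\operatorname{sech}\frac{\theta+z}2\,d\theta .$$
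By the integral form of the Cauchy–Binet formula, the Wronskian in $v$ of these $L$ functions is a positive multiple of
$$\int_{\theta_1<\dots<\theta_L}\det\Big[\partial_v^{\,k}\operatorname{sech}\frac{v-\theta_l}2\Big]_{k,l}\ \det\Big[\operatorname{sech}\frac{\theta_l+z}2\Big]_{l,z}\,d\theta,$$
where $k$ and $z$ run from $0$ to $L-1$.

We have $\operatorname{sech}((v-\theta)/2)=2e^{(v+\theta)/2}/(e^v+e^\theta)$. So, up to nonzero factors, the first determinant is a Vandermonde determinant in the numbers $(e^v+e^{\theta_l})^{-1}$, and the second is a Cauchy determinant. Neither vanishes on the connected region of integration. The Wronskian is therefore nonzero, and Theorems 1 and 2 apply.

**Part (iii).** Let $\sigma=1/6$, and define
$$F(a,b,w)=\frac{f_0(a,b)\,\ell(w_1-a)\,\ell(w_2-b)}{\omega(b)},\qquad JF(a,b,w)=\int_0^\infty e^{-\theta}F(a+\theta,b,w)\,d\theta,$$
$$\mathcal RF(x,y,w)=\int e^{bx}F(y-bx,b,w)\,db .$$
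The observed density is $\mathcal RF$, and $(1-\partial_a)JF=F$.

The function $\log F$ has Lipschitz constant at most $1/2$ in $a$ and at most $3/2$ in $b$. Hence $JF\le2F$ and $|\partial_bJF|\le3F$ almost everywhere. It follows that
$$F'=F-\sigma\,\partial_bJF$$
satisfies $F/2\le F'\le3F/2$.

The derivative in $b$ of $e^{bx}JF(y-bx,b,w)$ is $e^{bx}(xF+\partial_bJF)$, and it integrates to zero. Therefore
$$\mathcal R(\partial_bJF)=-x\,\mathcal RF,\qquad \mathcal RF'=(1+\sigma x)\,\mathcal RF . \tag{11}$$

Define a model with $Y_x=A+Bx$ in which $(U,X,W)$ has density $F'(a,b,w)\,e^{bx}/(1+\sigma x)$. By (11), this is a probability density and it gives the same observed law. Its factorized form gives (A1) and (A2).

The first identity in (11) also holds with $bF$ in place of $F$. It yields
$$\mathcal R(bF')=(1+\sigma x)\,\mathcal R(bF)+\sigma\,\mathcal R(JF).$$
Dividing by $1+\sigma x$ and integrating over $(x,y,w)$ shows that $E'[B]>E[B]$.

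It remains to verify (A3). The function $\bar F'=\int F'\,dw=(1-\sigma\partial_bJ)(f_0/\omega)$ is smooth and positive. Given $\varphi\in C_c^\infty(\mathbb R^2)$, put
$$\psi=\varphi\bar F',\qquad V(a,b)=\int_0^\infty e^{-\theta}\psi(a+\theta,b+\sigma\theta)\,d\theta,\qquad G=(1-\partial_a)V .$$
Then $JG=V$ and $G-\sigma\partial_bJG=\psi$.

The function $G$ is supported in a half-strip on which $a$ is bounded above and $b-\sigma a$ is bounded. On this half-strip, $G$ and its derivatives are $O(e^{-|a|})$, while $\omega/f_0$ and its derivatives are $O(e^{|a|/2})$. Hence $G\omega/f_0$ and all its derivatives are bounded, and so is
$$\beta=(1-16\partial_1^2)(1-16\partial_2^2)(G\omega/f_0).$$

Convolution with $\ell$ inverts $1-16\partial^2$, so $\int\beta F\,dw=G$. Thus $\int\beta F'\,dw=G-\sigma\partial_bJG=\psi$, and $E'[\beta(W)\mid U]=\psi/\bar F'=\varphi(U)$. ∎
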